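\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newenvironment{proofof}[1]
{\par\medskip\noindent\emph{\textbf{Proof of #1:}}\ }
{\hfill$\Box$\par\medskip}

\title{Proving the Asymptotic Normality of the Wavelet Log-Scale
Spectrum using Independent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Bayraktar, Poor and Sircar
that the log-scale spectrum of fractional Brownian motion is
asymptotically Gaussian, for every Hurst parameter in $(0,1)$ and every
compactly supported wavelet with two vanishing moments. The theorem is
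reduced to the central limit theorem for independent, identically
distributed variables. The error of the reduction is exactly a
difference of two variances, so the only estimate needed on the detail
coefficients is a variance bound at a single scale. Eigenvalues, higher
moments and correlations between scales are not estimated. The
constants in the original statement are corrected.
\end{abstract}
{\renewcommand{\thefootnote}{}\footnotetext{\textbf{Key Words:}
Fractional Brownian motion, Hurst parameter, wavelet analysis,
log-scale spectrum, central limit theorem, Gaussian quadratic forms}}

\section{Introduction}

Wavelet regression is a standard way of measuring long range dependence
in a time series. The mean square of the detail coefficients is
computed at each dyadic scale, and the Hurst parameter is read off from
the slope of its logarithm (Abry and Veitch \cite{av}). Error bars for
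this slope require a central limit theorem. For fractional Brownian
motion (fBm) such theorems were given by Bardet \cite{bardet} and, for
the Haar wavelet, by Papanicolaou and Solna \cite{ps}. Bayraktar, Poor
and Sircar \cite{bps} based their study of the S\&P 500 index on a
version that covers every $H\in(0,1)$ and every compactly supported
wavelet with two vanishing moments. That result, their Theorem 2.1, is
the subject of this paper. (Their pathwise bound under stochastic
volatility is a separate result and is not discussed.)

Here we show that the theorem follows from the classical central limit
theorem once the variance of a single scale is under control. A
stationary sum of squared Gaussian variables has the law of a sum of
independent blocks plus an uncorrelated remainder. The normalized
variance therefore increases with the length of the sum. If it is
bounded then it converges, and this makes the remainder negligible.

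\subsection{Fractional Brownian Motion}

For $H\in(0,1)$, let $B^H$ be the continuous centered Gaussian process
on $\mathbb{R}$ with
\begin{equation}\label{cov}
\EE\{B^H(t)B^H(s)\}=\tfrac12\big(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\big).
\end{equation}
The processes $2^{-H}B^H(2t)$ and $B^H(t+u)-B^H(u)$ have the same law
as $B^H$. A change of variable shows that, for a constant $c_H>0$,
\begin{equation}\label{power}
\tfrac12|u|^{2H}=c_H\int_{\mathbb{R}}(1-\cos u\xi)\,|\xi|^{-1-2H}\,d\xi .
\end{equation}

\subsection{Earlier Proofs}

The proofs known to us follow one of three routes. Each of them needs
the variance of the scale spectrum, and then something more.

The first route diagonalizes a quadratic form and shows that no
eigenvalue dominates. In \cite{bps} this is done with a decay rate for
the correlations, Gershgorin's theorem, third moments and the
Berry-Esseen inequality. The extension to several scales is only
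indicated there. Moulines, Roueff and Taqqu \cite{mrt} treat several
scales, in a semiparametric setting, by bounding a spectral radius and
computing the limiting variance from spectral densities within and
between scales. The most economical form of the eigenvalue argument
that we know is in Viitasaari \cite[Section 2.3]{vii}.

The second route estimates the correlations within and between scales,
and then quotes the limit theorem of Breuer and Major \cite{bm} in the
vector form of Arcones \cite{arc}. A recent example, for discrete
filters, is Vidakovic \cite[Theorem 7]{vid}. This is brief, but the
difficulty lies inside the quoted theorem.

The third route, available for quadratic forms in general, approximates
the process by a finitely dependent one. It requires an estimate of the
approximation error and a limit theorem for finitely dependent
variables. See Giraitis and Surgailis \cite{gs} and the survey
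\cite[Section 8.3]{gt}.

\subsection{The Present Argument}

Our proof is closest to the third route, but the approximating blocks
are independent and the error is given by an identity. The variance
bound at one scale (Lemma \ref{onescale}) is then enough. Even the
existence of the limiting covariances between scales comes out of the
argument without a computation.

Several ingredients are borrowed. The Fourier formula in Lemma
\ref{onescale} is standard (\cite{fla}, \cite{mrt}), as is the grouping
of several scales into one stationary sequence. The representation of a
sum of squares as $\eta^TC\eta$ is classical, and is also the first
step in \cite{bps}. The idea of comparing a long sum with independent
blocks through a difference of variances is taken from Newman's theorem
for associated variables \cite{new}. Step 2 of our proof is a one-sided
Cram\'er-Wold argument of the kind studied by Janson \cite{jan07}. The
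conclusion of Lemma \ref{blocks} is itself a known case of
\cite{bm} and \cite{arc}. Our contribution is its proof by deleting the
off-diagonal blocks of $C$, which we have not seen elsewhere, and the
resulting proof of the theorem.

Section 2 contains the statement and its complete proof. Section 3 and
the Appendix contain supplements that the proof does not use. They
concern the moments of the logarithms, the estimator of $H$, and the
strict positivity of the covariances.

\section{The Log-Scale Spectrum}

Let $Z=\sigma B^H$ with $\sigma\neq0$ constant. Throughout, $\psi$ is a
real, integrable, compactly supported function, not almost everywhere
zero, such that
\begin{equation}\label{moments}
\int\psi(t)\,dt=\int t\,\psi(t)\,dt=0 .
\end{equation}
We write $\hat\psi(\xi)=\int e^{-\ii\xi t}\psi(t)\,dt$. As in
\cite{bps}, the sample size $N$ is a power of $2$ and $N_j=N/2^j$. The
detail coefficients and the scale spectrum are
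\[
d_j(k)=2^{-j/2}\int\psi(2^{-j}t-k)Z(t)\,dt,
\qquad
S_j=\frac1{N_j}\sum_{k=1}^{N_j}d_j(k)^2 ,
\]
the latter for $1\le j\le\log_2N$.

\subsection{The Variance at One Scale}

Put $Y_k=\int\psi(t)B^H(t+k)\,dt$, $r(k)=\EE\{Y_kY_0\}$ and $K=r(0)$.

\begin{lemma}\label{onescale}
We have $K>0$ and $\sum_{k\in\mathbb{Z}}r(k)^2<\infty$.
\end{lemma}

\begin{proofof}{Lemma \ref{onescale}}
Let $g(\xi)=c_H|\hat\psi(\xi)|^2|\xi|^{-1-2H}$. By \eqref{cov},
\eqref{power}, Fubini's theorem and $\int\psi=0$,
\begin{equation}\label{fourier}
r(k)=-\frac12\iint\psi(t)\psi(s)|k+t-s|^{2H}\,dt\,ds
=\int_{\mathbb{R}}e^{\ii k\xi}g(\xi)\,d\xi .
\end{equation}
In particular $K=\int g>0$. The function $\hat\psi$ is bounded, and it
is $O(\xi^2)$ at the origin by \eqref{moments}. Hence $g(\xi)$ is at
most a constant times $(1+|\xi|)^{-1-2H}$, and
$G(\xi)=\sum_{l\in\mathbb{Z}}g(\xi+2\pi l)$ is bounded. Since
$r(k)=\int_{-\pi}^{\pi}e^{\ii k\xi}G(\xi)\,d\xi$, Bessel's inequality
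finishes the proof.
\end{proofof}

We can now write $d_j(k)=\sigma\sqrt K\,2^{j(H+1/2)}X_{j,k}$, where
\[
X_{j,k}=K^{-1/2}\,2^{-jH}\int\psi(t)B^H\big(2^j(t+k)\big)\,dt .
\]
These variables are jointly Gaussian and centered. The two invariances
of $B^H$, together with $\int\psi=0$, give
\begin{align}
(X_{j+1,k})_{j,k}&\overset{d}{=}(X_{j,k})_{j,k},\label{scale}\\
(X_{j,k+2^{J-j}})_{j\le J,\,k}&\overset{d}{=}(X_{j,k})_{j\le J,\,k}
\qquad\text{for every }J.\label{shift}
\end{align}
So each scale is a stationary sequence of $\mathcal N(0,1)$ variables
with correlations $\rho(k)=r(k)/K$, and
$\EE\{S_j\}=\sigma^2K2^{j(2H+1)}$. Define
\[
W_j=\sqrt{N_j}\Big(\frac{S_j}{\EE\{S_j\}}-1\Big)
=\frac1{\sqrt{N_j}}\sum_{k=1}^{N_j}(X_{j,k}^2-1).
\]
Centered jointly Gaussian variables satisfy
$\Cov(X^2,Y^2)=2(\EE\{XY\})^2$. Therefore $\Cov(W_i,W_j)\ge0$, and
\begin{equation}\label{var}
\Var(W_j)=2\sum_{|k|<N_j}\Big(1-\frac{|k|}{N_j}\Big)\rho(k)^2
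\le\gamma_0:=2\sum_{k\in\mathbb{Z}}\rho(k)^2<\infty ,
\end{equation}
with $\Var(W_j)\to\gamma_0$ as $N_j\to\infty$.

\subsection{Asymptotic Normality of the Log-Scale Spectrum}

\begin{theorem}\label{main}
Let $H\in(0,1)$, and let $\psi$ be as above. Define $\epsilon_j$ by
\begin{equation}\label{expansion}
\log_2S_j=\log_2(\sigma^2K)+j(2H+1)+\frac{\epsilon_j}{\sqrt{N_j}\,\ln2},
\qquad j=1,\dots,\log_2N .
\end{equation}
Let $\gamma_0\in[2,\infty)$ be given by \eqref{var}. There are constants
$\gamma_1,\gamma_2,\ldots\in[0,\gamma_0]$, depending only on $H$ and
$\psi$, with the following properties.
\begin{enumerate}
\item[(a)] For every fixed $J$, as $N\to\infty$,
\[
(\epsilon_1,\dots,\epsilon_J)\overset{d}{\longrightarrow}
\mathcal N\big(0,(\gamma_{|i-j|})_{1\le i,j\le J}\big).
\]
The vector $(\epsilon_{j_0+1},\dots,\epsilon_{j_0+J})$ has the same
limit for any $j_0=j_0(N)\ge0$ such that $N_{j_0}\to\infty$.
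\item[(b)] For all $1\le i,j\le\log_2N$,
\[
0\le D_{i,j}:=\frac{\Cov(S_i,S_j)}{\EE\{S_i\}\EE\{S_j\}}
\le\frac{\gamma_0}{\sqrt{N_iN_j}} .
\]
If $|i-j|$ is fixed and $N_j\to\infty$, then
$\sqrt{N_iN_j}\,D_{i,j}\to\gamma_{|i-j|}$.
\end{enumerate}
\end{theorem}

Thus the errors $\epsilon_j/\sqrt{N_j}$ are asymptotically jointly
Gaussian, with covariances $\gamma_{|i-j|}/\sqrt{N_iN_j}$.

\begin{remark}\rm
This is Theorem 2.1 of \cite{bps}. It differs from the printed
statement in four details, all of which are forced.
\begin{enumerate}
\item[(i)] The constant $K$ depends on $\psi$. The value
$(1-2^{-2H})/((2H+1)(2H+2))$ printed in \cite{bps} is that of the Haar
wavelet.
\item[(ii)] The limiting variance of $\epsilon_j$ is $\gamma_0\ge2$
rather than $1$. This factor appears in the proof in \cite{bps}, where
it is called $l(H)$.
\item[(iii)] Normality needs $N_j\to\infty$. By \eqref{scale} the law
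of $\epsilon_j$ depends only on $N_j$. It is never exactly normal,
since $S_j$ has a finite exponential moment and a nondegenerate
lognormal variable has none.
\item[(iv)] The covariance is written in \cite{bps} as
$\sim1/\sqrt{N_iN_j}$, with the constant $\gamma_{|i-j|}$ suppressed.
The Appendix shows that this constant is positive for the orthonormal
wavelets used there, and that it can vanish for other $\psi$ when
$i\ne j$.
\end{enumerate}
\end{remark}

We begin with a limit theorem for sums of squares. In it, $m$ and $n$
run through the powers of $2$.

\begin{lemma}\label{blocks}
Let $U_1,U_2,\dots$ be a centered stationary Gaussian sequence in
$\mathbb{R}^q$, and put
\[
Q_n=\sum_{b=1}^n\big(|U_b|^2-\EE\{|U_b|^2\}\big),
\qquad v_n=\frac{\Var(Q_n)}{n}.
\]
If $(v_n)$ is bounded, then it increases to a limit $v$, and
$Q_n/\sqrt n\overset{d}{\to}\mathcal N(0,v)$.
\end{lemma}

\begin{proofof}{Lemma \ref{blocks}}
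Let $C$ be the covariance matrix of $(U_1,\dots,U_n)$. This vector has
the law of $C^{1/2}\eta$, where $\eta$ consists of $nq$ independent
$\mathcal N(0,1)$ variables. Since $|C^{1/2}\eta|^2=\eta^TC\eta$,
\begin{equation}\label{form}
Q_n\overset{d}{=}\sum_{k,l=1}^{nq}C_{kl}(\eta_k\eta_l-\delta_{kl}).
\end{equation}
For $m\le n$, cut the indices into $n/m$ consecutive blocks of length
$mq$. Write the sum in \eqref{form} as $T+R$, where $T$ collects the
terms with $k$ and $l$ in the same block.

By stationarity, each diagonal block of $C$ is the covariance matrix of
$(U_1,\dots,U_m)$, and different blocks involve different coordinates
of $\eta$. Hence $T$ is a sum of $n/m$ independent copies of $Q_m$, and
$\Var(T)=nv_m$. Terms of \eqref{form} that belong to different
unordered pairs $\{k,l\}$ are uncorrelated. So $T$ and $R$ are
uncorrelated, and
\begin{equation}\label{identity}
\EE\{R^2\}/n=v_n-v_m .
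\end{equation}
It follows that $(v_n)$ is nondecreasing, with a finite limit $v$.

For fixed $m$, the classical central limit theorem gives
$T/\sqrt n\overset{d}{\to}\mathcal N(0,v_m)$. By \eqref{identity} and
the inequality $|e^{\ii x}-e^{\ii y}|\le|x-y|$,
\[
\limsup_{n\to\infty}
\big|\EE\{e^{\ii tQ_n/\sqrt n}\}-e^{-t^2v_m/2}\big|
\le|t|\sqrt{v-v_m},\qquad t\in\mathbb{R}.
\]
Now let $m\to\infty$.
\end{proofof}

\begin{proofof}{Theorem \ref{main}}
Fix $J$ and put $W=(W_1,\dots,W_J)$.

\smallskip\noindent\emph{Step 1: nonnegative combinations.}
Given $a\in[0,\infty)^J$, let $U_b$ be the vector with coordinates
\[
\sqrt{a_j}\;2^{(j-J)/4}\,X_{j,k},
\qquad 1\le j\le J,\quad (b-1)2^{J-j}<k\le b\,2^{J-j}.
\]
The sequence $(U_b)$ is stationary by \eqref{shift}. For $n=N_J$ we
have $Q_n/\sqrt n=a^TW$, whose variance is at most
$\gamma_0(\sum_ja_j)^2$ by \eqref{var} and the triangle inequality.
Lemma \ref{blocks} therefore applies, and $\Var(a^TW)$ converges.
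Taking for $a$ the unit vectors and their pairwise sums, we see that
the covariance matrix of $W$ converges to a matrix $\Gamma$. The lemma
then gives
\begin{equation}\label{orthant}
a^TW\overset{d}{\longrightarrow}\mathcal N(0,a^T\Gamma a)
\qquad\text{for all }a\in[0,\infty)^J .
\end{equation}

\smallskip\noindent\emph{Step 2: joint normality.}
The laws of $W$ are tight by \eqref{var}. Let $W^*$ be a subsequential
limit. Its coordinates are normal by \eqref{orthant}, so
$\EE\{\exp(z^TW^*)\}$ is an entire function of $z\in\mathbb{C}^J$. By
\eqref{orthant} this function equals $\exp(z^T\Gamma z/2)$ on
$[0,\infty)^J$, and hence everywhere. Thus
$W\overset{d}{\to}\mathcal N(0,\Gamma)$.

\smallskip\noindent\emph{Step 3: logarithms and change of scale.}
We have $\epsilon_j=\sqrt{N_j}\ln(1+W_j/\sqrt{N_j})$. Since $W_j$ is
tight, $\epsilon_j-W_j\to0$ in probability, and so
$(\epsilon_1,\dots,\epsilon_J)\overset{d}{\to}\mathcal N(0,\Gamma)$.

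By \eqref{scale}, the family $(W_{j_0+j},\epsilon_{j_0+j})_{1\le j\le J}$
at sample size $N$ has the law of $(W_j,\epsilon_j)_{1\le j\le J}$ at
sample size $N_{j_0}$. Consequently $\Gamma_{ij}=\gamma_{|i-j|}$, where
$\gamma_m=\lim_N\Cov(W_1,W_{1+m})$. For the same reason, the
convergence in law and the convergence of $\Cov(W_i,W_j)$ persist when
the scales are shifted by $j_0$, provided $N_{j_0}\to\infty$. This
proves (a). It also proves (b), because
$\sqrt{N_iN_j}\,D_{i,j}=\Cov(W_i,W_j)$, which lies in $[0,\gamma_0]$ by
\eqref{var}.
\end{proofof}

\begin{remark}\rm
The second vanishing moment was used only to obtain
$G\in L^2(-\pi,\pi)$. With one vanishing moment, $G(\xi)$ is
$O(1+|\xi|^{1-2H})$ on $[-\pi,\pi]$, which is square integrable for
$H<3/4$. The same proof therefore covers the Haar wavelet for $H<3/4$.
For $1/2<H<3/4$ its correlations are not summable, so the row sums in
Gershgorin's theorem are unbounded.
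\end{remark}

\section{Estimation of the Hurst Parameter}

Theorem \ref{main} describes the logarithms through their limit law.
The next result controls their moments at every scale, including the
coarsest ones. Below, $c$ denotes constants that depend only on $H$ and
$\psi$.

\begin{proposition}\label{l2}
For all $1\le j\le\log_2N$ we have
$\EE\{(\epsilon_j-W_j)^2\}\le cN_j^{-1/2}$.
\end{proposition}

\begin{proofof}{Proposition \ref{l2}}
A polynomial $F$ of degree at most two in Gaussian variables satisfies
$\|F\|_4\le3\|F\|_2$ (\cite[Theorem 5.10]{jan97}), so
$\EE\{W_j^4\}\le c$. Put $V=S_j/\EE\{S_j\}$. By Markov's inequality,
$\PP(V<1/2)\le cN_j^{-2}$.

For $x\ge-1/2$ we have $|\ln(1+x)-x|\le x^2$. Hence
$|\epsilon_j-W_j|\le W_j^2/\sqrt{N_j}$ on $\{V\ge1/2\}$, and this event
contributes at most $c/N_j$. On $\{V<1/2\}$, the inequality
$\ln V\le V-1<0$ and the concavity of the logarithm give
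\[
|\epsilon_j-W_j|\le-\sqrt{N_j}\,\ln V
\le\sqrt{N_j}\cdot\frac1{N_j}\sum_{k=1}^{N_j}|\ln X_{j,k}^2| .
\]
The last average has $L^8$ norm at most $\|\ln X_{0,0}^2\|_8<\infty$.
By H\"older's inequality this event contributes at most
$cN_j\,\PP(V<1/2)^{3/4}\le cN_j^{-1/2}$.
\end{proofof}

It follows that the means and covariances converge in Theorem
\ref{main}(a). It also follows that $\EE\{\epsilon_j^2\}\le c$ for all
$j$ and $N$, so that
\[
|\Cov(\log_2S_i,\log_2S_j)|\le\frac{c}{\sqrt{N_iN_j}},
\qquad 1\le i,j\le\log_2N .
\]
Moreover, if weights $a^{(N)}$ converge to $a$ in $\ell^1$, then
\begin{equation}\label{allscales}
\sum_{j=1}^{\log_2N}a_j^{(N)}\epsilon_j\overset{d}{\longrightarrow}
\mathcal N\Big(0,\sum_{i,j\ge1}a_ia_j\gamma_{|i-j|}\Big).
\end{equation}
Indeed, Theorem \ref{main} applies to the first $J$ terms, and the rest
has $L^2$ norm at most $c\sum_{j>J}|a_j^{(N)}|$. Let $N\to\infty$ and
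then $J\to\infty$.

A regression estimator of $H$ has the form
$\tilde H=\frac12(\sum_jw_j\log_2S_j-1)$, where $\sum_jw_j=0$ and
$\sum_jjw_j=1$. By \eqref{expansion},
\[
\sqrt N\,(\tilde H-H)=\frac1{2\ln2}\sum_j2^{j/2}w_j\,\epsilon_j .
\]
Whenever $(2^{j/2}w_j)_j$ converges in $\ell^1$, this has a centered
Gaussian limit by \eqref{allscales}, and $\tilde H$ has mean square
error $O(1/N)$. The condition holds for fixed weights on finitely many
scales. It also holds for the least squares fit to all $\log_2N$ scales
in which scale $j$ is weighted by $N_j$. In that case
$|w_j|\le cj2^{-j}$ and $w_j\to2^{-j-1}(j-2)$.

\section{Conclusion}

The joint asymptotic normality of the log-scale spectrum of fBm rests
on two facts. The correlations of the detail coefficients at one scale
are square summable. The mean square error of replacing a Gaussian sum
of squares by independent blocks is the difference of variances
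\eqref{identity}. Given these, the classical central limit theorem
yields the result of \cite{bps} for all $H\in(0,1)$, with no smoothness
or orthogonality assumption on the wavelet.

\appendix
\section{Appendix}
\subsection{The Covariance between Scales}

The wavelets used in \cite{bps} come from an orthonormal
multi-resolution analysis with a compactly supported scaling function
$\phi$ and finite filters. For such a wavelet (see
\cite[Chapters 5 and 6]{dau}) we have $|\hat\phi(0)|=1$ and
$\sum_l|\hat\phi(\omega+2\pi l)|^2=1$ almost everywhere. There are also
nonzero $2\pi$-periodic trigonometric polynomials $u$ and $w$ such that
\begin{equation}\label{mra}
\hat\phi(2\omega)=u(\omega)\hat\phi(\omega),\quad
\hat\psi(2\omega)=w(\omega)\hat\phi(\omega),\quad
(w\bar u)(\omega+\pi)=-(w\bar u)(\omega).
\end{equation}
The series below is of a known form; compare \cite{mrt}.

\begin{proposition}\label{positive}
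Let $\rho_m(n)=\EE\{X_{0,n}X_{m,0}\}$. For every $\psi$ allowed in
Theorem \ref{main},
\[
\gamma_m=2^{1-m/2}\sum_{n\in\mathbb{Z}}\rho_m(n)^2,\qquad m\ge0 .
\]
If in addition $\psi$ comes from a multi-resolution analysis as above,
then $\gamma_m>0$ for all $m$.
\end{proposition}

\begin{proofof}{Proposition \ref{positive}}
By \eqref{scale} and \eqref{shift},
$\EE\{X_{1,k}X_{1+m,l}\}=\rho_m(k-2^ml)$. Put $L=N_{1+m}$. Among the
pairs with $1\le k\le2^mL$ and $1\le l\le L$, exactly
$(L-|\lceil n/2^m\rceil|)_+$ satisfy $k-2^ml=n$. Hence
\[
\Cov(W_1,W_{1+m})=2^{1-m/2}\sum_{n\in\mathbb{Z}}
\Big(1-\frac{|\lceil n/2^m\rceil|}{L}\Big)_+\rho_m(n)^2 ,
\]
and the formula follows by monotone convergence.

We know that $\gamma_0\ge2$, so let $m\ge1$. The computation in
\eqref{fourier} shows that the $\rho_m(n)$ are, up to a common positive
factor, the Fourier coefficients of
\[
P(\xi)=\sum_{l\in\mathbb{Z}}\hat\psi(\xi+2\pi l)\,
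\overline{\hat\psi(2^m(\xi+2\pi l))}\,|\xi+2\pi l|^{-1-2H}.
\]
It suffices to show that $P$ does not vanish almost everywhere.
Iterating \eqref{mra} gives $\hat\psi(2^m\xi)=p(\xi)\hat\phi(\xi)$ with
a nonzero $2\pi$-periodic trigonometric polynomial $p$. Using
\eqref{mra} once more and separating even and odd $l$, we obtain
\[
P(2\omega)=2^{-1-2H}\,\overline{p(2\omega)}\,(w\bar u)(\omega)\,
\big[A(\omega)-A(\omega+\pi)\big],
\]
where
$A(\omega)=\sum_l|\hat\phi(\omega+2\pi l)|^2|\omega+2\pi l|^{-1-2H}$.
The term $l=0$ shows that $A(\omega)\to\infty$ as $\omega\to0$, whereas
$A(\omega+\pi)\le1$ for almost all $|\omega|\le1$. The trigonometric
polynomials have isolated zeros. So $P\neq0$ almost everywhere near the
origin.
\end{proofof}

\begin{remark}\rm
Compact support and \eqref{moments} alone do not imply positivity. Take
$H=1/2$ and $\psi=\theta'$, where $\theta$ is a continuously
differentiable, compactly supported orthonormal wavelet. Then
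\eqref{moments} holds, and integration by parts gives
$X_{j,k}=-\int2^{-j/2}\theta(2^{-j}t-k)\,dB^{1/2}(t)$. These variables
are independent, so $\gamma_m=0$ for all $m\ge1$.
\end{remark}

{\small
\begin{thebibliography}{99}
\bibitem{av} ABRY, P. and D. VEITCH (1998): Wavelet Analysis of
Long-Range-Dependent Traffic, \emph{IEEE Transactions on Information
Theory}, 44, 2-15.
\bibitem{arc} ARCONES, M. A. (1994): Limit Theorems for Nonlinear
Functionals of a Stationary Gaussian Sequence of Vectors, \emph{Annals
of Probability}, 22, 2242-2274.
\bibitem{bardet} BARDET, J.-M. (2002): Statistical Study of the Wavelet
Analysis of Fractional Brownian Motion, \emph{IEEE Transactions on
Information Theory}, 48, 991-999.
\bibitem{bps} BAYRAKTAR, E., H. V. POOR and K. R. SIRCAR (2004):
Estimating the Fractal Dimension of the S\&P 500 Index using Wavelet
Analysis, \emph{International Journal of Theoretical and Applied
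Finance}, 7, 615-643. Cited from arXiv:math/0703834.
\bibitem{bm} BREUER, P. and P. MAJOR (1983): Central Limit Theorems for
Non-Linear Functionals of Gaussian Fields, \emph{Journal of
Multivariate Analysis}, 13, 425-441.
\bibitem{dau} DAUBECHIES, I. (1992): \emph{Ten Lectures on Wavelets},
SIAM, Philadelphia.
\bibitem{fla} FLANDRIN, P. (1992): Wavelet Analysis and Synthesis of
Fractional Brownian Motion, \emph{IEEE Transactions on Information
Theory}, 38, 910-917.
\bibitem{gt} GINOVYAN, M. S. and M. S. TAQQU (2021): A Survey on Limit
Theorems for Toeplitz Type Quadratic Functionals of Stationary
Processes and Applications, arXiv:2102.00343.
\bibitem{gs} GIRAITIS, L. and D. SURGAILIS (1990): A Central Limit
Theorem for Quadratic Forms in Strongly Dependent Linear Variables and
its Application to Asymptotical Normality of Whittle's Estimate,
\emph{Probability Theory and Related Fields}, 86, 87-104.
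\bibitem{jan97} JANSON, S. (1997): \emph{Gaussian Hilbert Spaces},
Cambridge University Press, Cambridge.
\bibitem{jan07} JANSON, S. (2007): Monotonicity, Asymptotic Normality
and Vertex Degrees in Random Graphs, \emph{Bernoulli}, 13, 952-965.
\bibitem{mrt} MOULINES, E., F. ROUEFF and M. S. TAQQU (2008): A Wavelet
Whittle Estimator of the Memory Parameter of a Nonstationary Gaussian
Time Series, \emph{Annals of Statistics}, 36, 1925-1956.
\bibitem{new} NEWMAN, C. M. (1980): Normal Fluctuations and the FKG
Inequalities, \emph{Communications in Mathematical Physics}, 74,
119-128.
\bibitem{ps} PAPANICOLAOU, G. and K. SOLNA (2003): Wavelet Based
Estimation of Local Kolmogorov Turbulence, in \emph{Theory and
Applications of Long-Range Dependence}, Birkh\"auser, Boston.
\bibitem{vid} VIDAKOVIC, B. (2026): Hurst Exponent Estimation with
Quantum Wavelets, arXiv:2611.24882.
\bibitem{vii} VIITASAARI, L. (2015): Sufficient and Necessary
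Conditions for Limit Theorems for Quadratic Variations of Gaussian
Sequences, arXiv:1502.01370, version of February 2015.
\end{thebibliography}}

\end{document}
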